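# How short can the sample be? Separating common stochastic trends from stationary factors in matrix-valued time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a matrix factor model with common stochastic trends and common stationary factors, when both cross-sectional dimensions diverge and the number of periods $T$ is fixed. For pervasive loadings, factors with a joint density and weakly dependent errors, we find the exact smallest $T^*$ at which the loading spaces of the two components can be estimated consistently, up to their labels. The threshold is an explicit function of the four ranks and of the numbers of row and column loadings that the components share. It is at most three for square factor matrices of any size with no shared loadings. Below $T^*$ no estimator is consistent throughout the model, even without noise. From $T^*$ onwards, given the ranks, a two-sided anti-projection estimator converges at rate $\min\{p_1,p_2\}^{-1/2}$. At most one more period suffices to estimate the ranks too. When the two components have the same shape, one must also decide which is the trend. For Gaussian random walks and Gaussian white noise factors, we show that the optimal limiting probability of a wrong decision is $(16/27)^{qT/2+o(T)}$, where $q$ counts the entries of the trend matrix that lie outside the shared block.

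## 1. Introduction

The subject of this paper is the Matrix Factor Model (MFM) of Chen, Giannerini, Goracci and Trapani (2025; henceforth CGGT),

$$
X_t=R_1F_{1,t}C_1'+R_0F_{0,t}C_0'+E_t,\qquad F_{1,t}=F_{1,t-1}+\varepsilon_t,\qquad 1\le t\le T. \tag{1}
$$

Here $X_t$ is $p_1\times p_2$, the trends $F_{1,t}$ are $h_{R_1}\times h_{C_1}$, and the stationary factors $F_{0,t}$ are $h_{R_0}\times h_{C_0}$. We write $\mathcal R_i$ and $\mathcal C_i$ for the column spaces of $R_i$ and $C_i$.

CGGT observe that the usual rate $1/T$ for the trend loadings may be too slow in short samples, and they use the cross-section to improve it. Their refined bounds (their Theorems 4 and 5) still contain terms that depend on $T$ alone: $T^{-2}$ for the normalised loadings and $T^{-3/2}$ for the trends. For vector-valued data some such term must be present. Indeed, $\Lambda_1f_t+\Lambda_0g_t=(\Lambda_1+\Lambda_0K)f_t+\Lambda_0(g_t-Kf_t)$, and only the dynamics can reveal $K$.

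We show that matrix-valued data behave differently, and we determine exactly how small $T$ can be. Let $k_R=\dim(\mathcal R_1\cap\mathcal R_0)$ and $k_C=\dim(\mathcal C_1\cap\mathcal C_0)$. With the convention $1/0=\infty$, put

$$
\tau=\max\left\{\frac{h_{R_0}}{h_{C_0}-k_C}+\frac{h_{C_1}}{h_{R_1}-k_R},\ \ \frac{h_{R_1}}{h_{C_1}-k_C}+\frac{h_{C_0}}{h_{R_0}-k_R}\right\}. \tag{2}
$$

Suppose that the loadings are pervasive, the factors have a joint density and the errors are weakly dependent. Then the two pairs of loading spaces can be estimated consistently, up to their labels, if and only if $T\ge T^*$, where

$$
T^*=\begin{cases}
\lfloor\tau\rfloor+1 & \text{if } k_R+k_C>0,\\
\max\{3,\lceil\tau\rceil\} & \text{if } k_R=k_C=0 \text{ and some rank exceeds one},\\
2 & \text{if } k_R=k_C=0 \text{ and all ranks equal one}.
\end{cases} \tag{3}
$$

### A brief review of related work

Inference for MFMs is usually developed under $T\to\infty$. See Wang, Liu and Chen (2019) and Yu et al. (2022) for the stationary case, and CGGT and Jiang, Li and Gao (2026) for unit roots. Bai (2004) treats common trends in vector-valued data. Identification through the matrix structure has been studied for CP-factor models, whose terms have rank one, by Chang et al. (2024) and Ye and Yau (2026).

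The closest results are algebraic. Without $E_t$, model (1) is a block term decomposition of a tensor with $T$ slices. De Lathauwer (2008) gives sufficient conditions for the uniqueness of such decompositions. Domanov et al. (2024) treat blocks of unequal sizes and give an algorithm that also finds those sizes. The fact that a few slices suffice when $k_R=k_C=0$ is due to this literature. To our knowledge, it does not give a necessary and sufficient number of slices for overlapping terms.

A $T$-tuple of matrices is also a representation of the Kronecker quiver. Derksen and Makam (2021) use this to find sample size thresholds for matrix normal models. Our dimension counts follow Schofield (1992), and two of our lemmas are essentially known. For Lemma 3 see Reineke (2022) and, on the codimension bound, Reineke and Schröer (2017). Lemma 5 is a case of Theorem 1.7 in Coskun, Huizenga and Kopper (2021). We include short proofs of both. The new algebraic steps are Lemmas 4 and 7, which handle overlapping terms.

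### The structure of (1)

Let $R$ collect the $M=h_{R_1}+h_{R_0}-k_R$ distinct row loadings: first those specific to the trends, then the shared ones, then the rest. Define $C$, with $N=h_{C_1}+h_{C_0}-k_C$ columns, in the same way. Then

$$
X_t=RY_tC'+E_t,\qquad
Y_t=\begin{pmatrix}F_{1,t}&0\\0&0\end{pmatrix}+\begin{pmatrix}0&0\\0&F_{0,t}\end{pmatrix}
=\begin{pmatrix}*&*&0\\ *&*&*\\0&*&*\end{pmatrix}, \tag{4}
$$

where the central block is $k_R\times k_C$. We call $Y=(Y_1,\dots,Y_T)$ the *core*.

A large cross-section reveals the core up to changes of basis on both sides. Separating the components amounts to locating its two zero blocks. A zero block of size $m\times n$ imposes $Tmn$ equations on subspaces that depend on $m(M-m)+n(N-n)$ parameters. The surplus of equations is

$$
\phi(m,n)=Tmn-m(M-m)-n(N-n), \tag{5}
$$

and $T\ge\tau$ says that neither block in (4) has a negative surplus. This count does not decide whether the solution is unique. In fact, by (3), the answer at $T=\tau$ depends on whether any loading is shared.

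### The estimation methodology

CGGT remove the trends by *anti-projection*, that is, by projecting onto the orthogonal complement of a preliminary estimate of their loadings. With $T$ fixed, that preliminary estimate is not available. We search instead for two two-sided anti-projections, each of which removes the trends on one side and the stationary factors on the other. When $T>\tau$, the true couple is the only exact solution that maximises the total surplus. This identifies the ranks as well as the loadings. Time series properties are needed only to decide which component is the trend.

Section 2 states the assumptions. Section 3 gives the lower bound, the estimator, the optimal labelling error and the estimator of the ranks. Section 4 contains examples, and Section 5 concludes. Lemmas and proofs are in the appendices.

NOTATION. We set $p=\min\{p_1,p_2\}$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\Pi_U$ is the orthogonal projection onto $U$. The distance between subspaces is $\mathcal D(U,V)=\|\Pi_U-\Pi_V\|$. For tuples of subspaces we add the distances, and for unordered couples we take the better of the two matchings. Finally, $\theta_i=(\mathcal R_i,\mathcal C_i)$.

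## 2. Model and assumptions

Throughout, $T$ is fixed and $p\to\infty$.

**Assumption 1.** *(i) The four ranks are positive. They, and $k_R$ and $k_C$, do not depend on $(p_1,p_2)$. Also, $k_R<h_{R_0}$ and $k_C<h_{C_0}$. (ii) Representation (4) holds with nonrandom $R$ and $C$, and the eigenvalues of $R'R/p_1$ and $C'C/p_2$ are bounded away from zero and infinity.*

The inequalities in part (i) are Assumption 4(ii) of CGGT. Part (ii) makes the loadings pervasive. It also means that directions are either shared exactly or well separated. Sharing occurs, for instance, when both components load on a vector of ones.

**Assumption 2.** *The factors $(F_{1,t},F_{0,t})_{t\le T}$ do not depend on $(p_1,p_2)$, and their entries have a joint Lebesgue density.*

This allows dependence between trends and stationary factors, as well as drifts and breaks. It excludes degenerate factor matrices, such as diagonal ones, which CGGT allow.

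**Assumption 3.** *For each $t$: (i) $\operatorname{Vec}E_t$ has mean zero, and the largest eigenvalue of its covariance matrix is bounded; (ii) $\|E_t\|=O_P\big((p_1p_2)^{1/2}p^{-\gamma}\big)$ for some $\gamma>0$.*

Part (ii) holds with $\gamma=1/4$ whenever $\mathbb E\operatorname{tr}[(E_tE_t')^2]=O(p_1^2p_2+p_1p_2^2)$. Independent entries with bounded fourth moments are an example. Serial dependence, and dependence between errors and factors, are unrestricted.

**Definition.** A *null pair* of $Y$ is a pair of subspaces $(U,V)$ such that $u'Y_tv=0$ for all $u\in U$, $v\in V$ and $t\le T$. Its *size* is $(\dim U,\dim V)$. A *splitting* is an unordered couple of null pairs $\{(U,V),(\bar U,\bar V)\}$ with $U\cap\bar U=0$ and $V\cap\bar V=0$. Its *score* is the sum of $\phi$ over its two sizes.

The *true splitting* consists of the coordinate subspaces $(U_a,V_a)$ of the upper right block of (4) and $(U_b,V_b)$ of the lower left block. Their sizes are

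$$
(m_a,n_a)=(M-h_{R_0},\,N-h_{C_1}),\qquad (m_b,n_b)=(M-h_{R_1},\,N-h_{C_0}). \tag{6}
$$

The loading spaces are $\theta_1=(RU_b^\perp,CV_a^\perp)$ and $\theta_0=(RU_a^\perp,CV_b^\perp)$.

## 3. Estimation

### 3.1. Negative results: fewer than $T^*$ periods

For each $(p_1,p_2)$, fix matrices $\Phi$ and $\Psi$ with $M$ and $N$ orthonormal columns. Draw the loadings as

$$
R=p_1^{1/2}\Phi G,\qquad C=p_2^{1/2}\Psi H, \tag{7}
$$

where $G$ and $H$ are independent square standard Gaussian matrices. Almost every draw satisfies Assumption 1(ii). Estimators may use $\Phi$, $\Psi$, the ranks, the overlaps and all the distributions involved.

**Theorem 1.** *Let Assumptions 1(i) and 2 hold, with an everywhere positive density. Let $(G,H)$, the factors and the errors be mutually independent; the errors are otherwise arbitrary and may be zero. Let $\vartheta$ be either $\theta_1$ or the unordered couple $\{\theta_1,\theta_0\}$, and put*

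$$
\pi_T=\lim_{\epsilon\downarrow0}\ \sup_{p_1,p_2}\ \sup_{\hat\vartheta}\ \Pr\big(\mathcal D(\hat\vartheta,\vartheta)\le\epsilon\big).
$$

*Then $\pi_T<1$ if $T<T^*$, and $\pi_T=0$ if $T<\tau$.*

By dominated convergence, when $T<T^*$ every estimator is inconsistent on a set of $(G,H)$ of positive measure. The theorem covers a Gaussian random walk with independent Gaussian white noise factors, so full knowledge of the dynamics does not lower the threshold.

### 3.2. Inferential theory based on two-sided anti-projections

#### 3.2.1. Estimation of loadings and factors

Suppose for now that the four ranks are known. The overlaps need not be.

*Step 1: compression.* Let $\hat M$ be the number of singular values of $(p_1p_2)^{-1/2}(X_1,\dots,X_T)$ above $1/\log p$, and let $\hat\Phi$ hold the corresponding left singular vectors. Obtain $\hat N$ and $\hat\Psi$ from the transposes.

Then apply $\lceil\log p\rceil$ rounds of the projection step of Yu et al. (2022). Each round simultaneously replaces $\hat\Phi$ and $\hat\Psi$ by the $\hat M$ and $\hat N$ leading left singular vectors of $(X_1\hat\Psi,\dots,X_T\hat\Psi)$ and $(X_1'\hat\Phi,\dots,X_T'\hat\Phi)$. Finally, set $\hat Y_t=(p_1p_2)^{-1/2}\hat\Phi'X_t\hat\Psi$.

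*Step 2: anti-projection.* A candidate is a couple $\{(U,V),(\bar U,\bar V)\}$ of pairs of subspaces of $\mathbb R^{\hat M}$ and $\mathbb R^{\hat N}$. Its residual is

$$
\sum_{t\le T}\left(\|\Pi_U\hat Y_t\Pi_V\|_F+\|\Pi_{\bar U}\hat Y_t\Pi_{\bar V}\|_F\right).
$$

Call it *admissible* if the residual is at most $p^{-1/2}$ and

$$
\max\{\|\Pi_U\Pi_{\bar U}\|,\ \|\Pi_V\Pi_{\bar V}\|\}\le1-1/\log p. \tag{8}
$$

Among admissible candidates with the sizes (6), computed from $\hat M$ and $\hat N$, choose one of least residual. If there is none, choose arbitrarily. The two estimated pairs of loading spaces are

$$
(\hat\Phi\bar U^\perp,\hat\Psi V^\perp)\qquad\text{and}\qquad(\hat\Phi U^\perp,\hat\Psi\bar V^\perp). \tag{9}
$$

This step is nonconvex, but its dimension does not grow with $p_1$ or $p_2$.

*Step 3: factors.* Take bases $(\hat R_i,\hat C_i)$ of the pairs in (9), with $\hat R_i'\hat R_i=p_1I$ and $\hat C_i'\hat C_i=p_2I$. For each $t$, fit (1) by least squares with these loadings, obtaining $\hat F_{1,t}$ and $\hat F_{0,t}$.

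**Theorem 2.** *Let Assumptions 1–3 hold, and let $T\ge T^*$. The two pairs in (9) can be labelled $\hat\theta_1$ and $\hat\theta_0$ so that, for $i=0,1$:*

*(i) $\mathcal D(\hat\theta_i,\theta_i)=O_P(p^{-1/2})$;*

*(ii) if $k_Rk_C=0$, then for every $t$,*

$$
\left\|\hat F_{i,t}-\frac{\hat R_i'R_i}{p_1}\,F_{i,t}\,\frac{C_i'\hat C_i}{p_2}\right\|_F=O_P(p^{-1}),
$$

*where the two transformation matrices and their inverses are $O_P(1)$.*

*If $(h_{R_1},h_{C_1})\ne(h_{R_0},h_{C_0})$, the labels can be read from the dimensions of the estimated spaces.*

Theorems 1 and 2 together show that (3) is exact. When $p_1$ and $p_2$ have the same order and the errors are i.i.d., the rates match those of the infeasible regressions with known factors and with known loadings, respectively.

If $k_Rk_C>0$, the central block of (4) shows only sums of trends and stationary factors. This is why (ii) excludes that case. The four loading spaces are still recovered.

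Theorem 2 also applies to $\Delta X_t$ when $T\ge T^*+1$. Thus differencing does not prevent the separation of the two components, up to their labels.

#### 3.2.2. Deciding which component is the trend

Suppose now that both factor matrices are $h_R\times h_C$, and let $q=h_Rh_C-k_Rk_C$. Let $\nabla$ be the $T\times T$ matrix with ones on the diagonal, minus ones just below it and zeros elsewhere. Put $\Omega=\nabla'\nabla$.

For the first pair in (9), remove the other component by forming the matrix with rows

$$
\operatorname{Vec}\big(\hat Y_t-\Pi_{U^\perp}\hat Y_t\Pi_{\bar V^\perp}\big)',\qquad t\le T.
$$

Let $Z$ hold its $q$ leading left singular vectors, with the overlaps in $q$ computed from $\hat M$ and $\hat N$. Calculate $\det(Z'\Omega Z)$. Do the same for the second pair, and declare the pair with the smaller value to be the trend. The statistic is a determinantal von Neumann ratio; see Sargan and Bhargava (1983) for the scalar ratio as a test of a random walk.

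Let $\mathcal P$ be the following class of models. Assumptions 1 and 3 hold with the given ranks and overlaps, and $F_{1,0}=0$. The sequences $\operatorname{Vec}\varepsilon_t$ and $\operatorname{Vec}F_{0,t}$ are i.i.d. centred Gaussian, with unknown nonsingular covariances. They are independent of each other and of the errors. Define

$$
e_T=\inf_{\hat\theta_1}\ \sup_{\mathcal P}\ \lim_{\epsilon\downarrow0}\ \limsup_{p\to\infty}\ \Pr\big(\mathcal D(\hat\theta_1,\theta_1)>\epsilon\big),
$$

where the infimum is over all sequences of estimators.

**Theorem 3.** *In this setting there is a constant $c$, depending only on $q$, such that for $T\ge\max\{T^*,q+1\}$,*

$$
\frac12e^{-\sqrt{qT}}\left(\frac{16}{27}\right)^{qT/2}\le e_T\le T^{c}\left(\frac{16}{27}\right)^{qT/2}.
$$

*The rule above attains the upper bound. The lower bound holds for every $T\ge1$.*

We can now say what becomes of the term $T^{-2}$ when $T\ge T^*$ is fixed and the cross-section diverges. If the two shapes are known and differ, no error remains. If they coincide, then in the Gaussian model an error remains only on an event whose probability is exponentially small in $T$. No estimator improves the exponent.

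### 3.3. Estimation of the number of common factors

When the ranks are unknown, modify Step 2 as follows. Consider admissible candidates of all sizes, and retain those of highest score, with $\hat M$ and $\hat N$ used in (5). Among these, choose one of least residual. The dimensions of the spaces in (9), and of their intersections, estimate the ranks and the overlaps.

**Theorem 4.** *Let Assumptions 1–3 hold, and let $T>\tau$. With probability tending to one, the modified procedure returns $k_R$, $k_C$ and the unordered couple $\{(h_{R_1},h_{C_1}),(h_{R_0},h_{C_0})\}$. Conclusions (i) and (ii) of Theorem 2 continue to hold.*

The condition $T>\tau$ is implied by $T\ge T^*+1$. It coincides with $T\ge T^*$ whenever some loading is shared.

## 4. Examples

The table evaluates (2) and (3).

| $F_{1,t}$ | $F_{0,t}$ | $(k_R,k_C)$ | $\tau$ | $T^*$ |
|---|---|---|---|---|
| $1\times1$ | $1\times1$ | $(0,0)$ | $2$ | $2$ |
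| $h\times h$, $h\ge2$ | any square | $(0,0)$ | $2$ | $3$ |
| $2\times1$ | $1\times1$ | $(0,0)$ | $3$ | $3$ |
| $3\times2$ | $2\times3$ | $(0,0)$ | $3$ | $3$ |
| $2\times1$ | $2\times1$ | $(1,0)$ | $3$ | $4$ |
| $2\times2$ | $2\times2$ | $(1,1)$ | $4$ | $5$ |
| $h\times h$, $h\ge4$ | $h\times h$ | $(1,1)$ | $2h/(h-1)$ | $3$ |
| $1\times1$ | $2\times2$ | $(1,1)$ | $\infty$ | $\infty$ |

Every design simulated by CGGT has $T^*\le3$. The second and seventh rows show that the number of trends may be far larger than the number of periods. The last row satisfies their Assumption 4(ii), yet no fixed $T$ suffices, because the trend loadings are nested in the stationary ones.

The fifth row illustrates the failure at $T=\tau$. Stacking each of the two columns of $Y_t$ over three periods gives two singular $3\times3$ matrices. The determinant of their linear combinations is a real cubic, so there is a third singular combination. Generically, any two of the three give a splitting.

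## 5. Conclusions

In a large matrix panel, trends and stationary factors can be separated from a fixed number of periods, and (3) gives the least such number under Assumptions 1–3. The dynamics serve only to label the components. In the Gaussian model with equal shapes, we have found the exact exponent of the labelling error.

Our rates are for fixed $T$. Their random constants depend on the realised factors and may be large near the threshold; we have not studied finite-sample performance. Degenerate factor distributions, and models with more than two components, are not covered.

## Appendix A. Technical lemmas

Let $\mathcal L$ be the linear space of $T$-tuples with the zero pattern (4). For $s\in\{a,b\}$, put

$$
\mu_s=M-m_s,\quad \nu_s=N-n_s,\quad x_s=\mu_s/n_s,\quad y_s=\nu_s/m_s,\quad \tau_s=x_s+y_s.
$$

Then $\tau=\max\{\tau_a,\tau_b\}$, and $\phi(m_s,n_s)=(T-\tau_s)m_sn_s$ when $\tau_s<\infty$.

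When $s$ is fixed, we drop the subscript and list the rows in $U_s$ and the columns in $V_s$ first:

$$
Y_t=\begin{pmatrix}0&B_t\\A_t&W_t\end{pmatrix}.
$$

On $\mathcal L$, the $\mu\times n$ matrices $A_t$ and the $m\times\nu$ matrices $B_t$ are unrestricted. The $\mu\times\nu$ matrices $W_t$ are unrestricted except for the other zero block, whose size is $(\mu-k_R)\times(\nu-k_C)$.

For $P$ of size $m\times\mu$ and $Q$ of size $\nu\times n$, define

$$
J_P=\begin{pmatrix}I&P\\0&I\end{pmatrix},\qquad K_Q=\begin{pmatrix}I&Q'\\0&I\end{pmatrix},\qquad \mathcal S(P,Q)=(PA_t+B_tQ)_{t\le T}.
$$

Direct multiplication gives

$$
J_PY_tK_Q'=\begin{pmatrix}PA_t+B_tQ+PW_tQ&B_t+PW_t\\A_t+W_tQ&W_t\end{pmatrix}. \tag{10}
$$

Lemmas 1–6 are over $\mathbb C$, with transposes and $\perp$ taken without conjugation. *Generic* means outside a proper algebraic subset. Such a subset meets the real points in a Lebesgue null set. Under Assumption 2, $Y$ has a density on $\mathcal L$, so generic statements hold almost surely. They apply to real subspaces by complexification.

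**Lemma 1.** *Let $\Gamma$ be a quasi-projective variety of dimension at most $g$. Let $\mathcal I\subset\Gamma\times\mathbb C^D$ be an algebraic set whose fibres over $\Gamma$ are linear subspaces of codimension $c$. Then its image in $\mathbb C^D$ lies in an algebraic set of codimension at least $c-g$.*

*Proof.* We have $\dim\mathcal I\le g+D-c$, and the closure of the image has dimension at most $\dim\mathcal I$. ∎

**Lemma 2.** *Let $T\ge\tau$. Each $z\in\{x_a,y_a,x_b,y_b\}$ satisfies $z+1/z\le T$, strictly if $T\ge3$. In particular $T\ge2$. If $T=2$, then $k_R=k_C=0$ and both factor matrices are square.*

*Proof.* By (6), $x_by_a\ge1$ and $x_ay_b\ge1$, with equality only if $k_R=k_C=0$. Hence, for each $s$, both $x_s+y_s\le T$ and $1/x_s+1/y_s\le T$. It follows that $(T-x_s)(T-1/x_s)\ge1$, which is $x_s+1/x_s\le T$. The same holds for $y_s$.

If $T\ge3$, then $T^2-4$ is not a square, so equality is impossible for rational $z$. If $T=2$, all four ratios equal one. ∎

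For a tuple $A$ of $\mu\times n$ matrices, write $AV=\sum_tA_tV$. Call $A$ *expanding* if $\dim AV\ge(\mu/n)\dim V$ for every subspace $V$. Call it *strictly expanding* if, in addition, the inequality is strict for $0\ne V\ne\mathbb C^n$.

**Lemma 3.** *Let $x=\mu/n$. If $x+1/x\le T$, a generic $A$ is expanding. If $x+1/x<T$, a generic $A$ is strictly expanding, and the tuples that are not expanding lie in an algebraic set of codimension at least two.*

*Proof.* Consider the tuples that map some subspace of dimension $j\ge1$ into some subspace of dimension $i$. Put $i^*=\mu-i$ and $j^*=n-j$, and suppose $i^*>0$. By Lemma 1, these tuples lie in a set of codimension at least

$$
\delta=Tji^*-ii^*-jj^*=ji^*\left(T-\frac ij-\frac{j^*}{i^*}\right).
$$

If $i<xj$, then $i^*>xj^*$, so $\delta>0$. If $i=xj$ and $j<n$, then $\delta=ji^*(T-x-1/x)$. This proves the two generic statements.

Now let $i<xj$ and $x+1/x<T$. With $g=Tj-i$, we have $\delta=gi^*-jj^*$ and

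$$
\frac{j^*}{i^*}<\frac n\mu<\frac{Tn-\mu}{n}<\frac gj.
$$

Each bracket in the following identities is therefore a positive integer:

$$
n\delta=i^*[ng-j(Tn-\mu)]+j[i^*(Tn-\mu)-nj^*],\qquad
\mu\delta=i^*[\mu g-jn]+j[i^*n-\mu j^*].
$$

If $x\ge1$, then $i^*>j^*$ and $n\delta\ge i^*+j>n$. If $x<1$, then $j>i$ and $\mu\delta\ge i^*+j>\mu$. In both cases $\delta\ge2$. ∎

By Lemmas 2 and 3, if $T\ge\tau$ and $Y$ is generic, then $A$ and $B'=(B_t')_t$ are expanding for both values of $s$. In particular,

$$
YV_s=U_s^\perp,\qquad Y'U_s=V_s^\perp. \tag{11}
$$

**Lemma 4.** *Let $T\ge\tau$. For generic $Y\in\mathcal L$, every null pair $(U,V)$ satisfies*

$$
\phi(\dim U,\dim V)\le\sum_{s\in\{a,b\}}(T-\tau_s)\dim(U\cap U_s)\dim(V\cap V_s).
$$

*Proof.* Let $\Gamma$ be the variety of pairs with given values of

$$
i=\dim U,\quad j=\dim V,\quad i_s=\dim(U\cap U_s),\quad j_s=\dim(V\cap V_s).
$$

Put $u_s=\operatorname{codim}(U+U_s)=M-i-m_s+i_s$ and $v_s=\operatorname{codim}(V+V_s)$.

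To specify $U$, choose its intersections with $U_a$ and $U_b$, and then a space containing their direct sum. The number of parameters is at most

$$
\sum_si_s(m_s-i_s)+(i-i_a-i_b)(M-i)=i(M-i)-\sum_si_su_s.
$$

Treating $V$ in the same way gives

$$
\dim\Gamma\le i(M-i)+j(N-j)-\sum_s(i_su_s+j_sv_s).
$$

Next we count the conditions that $(U,V)$ imposes on $\mathcal L$. Each $Y_t$ ranges over the annihilator of $(U_a\otimes V_a)\oplus(U_b\otimes V_b)$. The two summands occupy disjoint rows and disjoint columns. So a matrix in their sum has its columns in $U$ and its rows in $V$ if and only if both of its blocks do. The intersection of that sum with $U\otimes V$ thus has dimension $\sum_si_sj_s$. Hence $(U,V)$ imposes exactly $T(ij-\sum_si_sj_s)$ independent linear conditions.

By Lemma 1, a generic $Y$ has a null pair in $\Gamma$ only if this number is at most $\dim\Gamma$. There are finitely many $\Gamma$. So every null pair of a generic $Y$ satisfies

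$$
\phi(i,j)\le\sum_s(Ti_sj_s-i_su_s-j_sv_s).
$$

Finally, $Y(V\cap V_s)$ is annihilated by $U+U_s$. Since $A$ is expanding, $u_s\ge x_sj_s$. Likewise $v_s\ge y_si_s$. Substituting these bounds proves the lemma. ∎

**Lemma 5.** *Let $T\ge\tau$. For each $s$ and generic $(A,B)$, the map $\mathcal S$ is injective.*

*Proof.* Up to a common scalar, the nonzero $(P,Q)$ with ranks $(i,j)$ form a variety of dimension $i(m+\mu-i)+j(n+\nu-j)-1$. For each of them, $\mathcal S(P,Q)=0$ imposes $T[mn-(m-i)(n-j)]$ independent conditions on $(A,B)$. By Lemma 1 and rearrangement, the $(A,B)$ with such a kernel element lie in an algebraic set of codimension at least

$$
\begin{aligned}
\kappa(i,j)=1&+(T-\tau_s)[mn-(m-i)(n-j)]\\
&+(m-i)[\mu-i-x(n-j)]+(n-j)[\nu-j-y(m-i)].
\end{aligned} \tag{12}
$$

If $\mathcal S(P,Q)=0$, then $A$ maps $\ker Q$ into $\ker P$, and $B'$ maps $\ker P'$ into $\ker Q'$. When $A$ and $B'$ are expanding, the last two brackets in (12) are therefore nonnegative, and $\kappa(i,j)\ge1$. A generic $(A,B)$ has both expansion properties and avoids the finitely many sets with $\kappa\ge1$. So it has no such kernel element. ∎

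**Lemma 6.** *Let $Y\in\mathcal L$ be generic. (i) If $T>\tau$, the true splitting is the unique splitting of highest score. (ii) If $T\ge T^*$, it is the unique splitting with the sizes (6).*

*Proof.* (i) Apply Lemma 4 to both pairs of a splitting, marking the second by bars. We have $i_s+\bar i_s\le m_s$ and $j_s+\bar j_s\le n_s$. So the score is at most

$$
\sum_s(T-\tau_s)(i_sj_s+\bar i_s\bar j_s)\le\sum_s(T-\tau_s)m_sn_s,
$$

which is the true score. Equality requires, for each $s$, that $(i_s,j_s)$ or $(\bar i_s,\bar j_s)$ equal $(m_s,n_s)$. Each true pair is then contained in one of the two given pairs. By (11), a null pair containing $(U_s,V_s)$ equals it.

(ii) By (i), only $T=\tau$ remains. Then $k_R=k_C=0$, and either $T\ge3$ or all ranks equal one. Here $Y_t=\operatorname{diag}(F_{1,t},F_{0,t})$.

A splitting with the sizes (6) has $U\oplus\bar U=\mathbb C^M$ and $V\oplus\bar V=\mathbb C^N$. Let $\Sigma$ project onto $U^\perp$ along $\bar U^\perp$, and let $\Xi$ project onto $V$ along $\bar V$. Then $\Sigma Y_t=Y_t\Xi$ for all $t$. The off-diagonal blocks of this identity give elements of the kernels of the two maps $\mathcal S$. By Lemma 5, $\Sigma$ and $\Xi$ are block diagonal.

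Their diagonal blocks are idempotents with $\Sigma_iF_{i,t}=F_{i,t}\Xi_i$. Suppose $\Xi_i\notin\{0,I\}$. Then not all ranks equal one, so $T\ge3$ and the tuple $F_i$ is strictly expanding. It maps the image and the kernel of $\Xi_i$ into those of $\Sigma_i$. Adding the two strict inequalities gives $h_{R_i}>h_{R_i}$, which is absurd.

Thus each $\Xi_i$ is $0$ or $I$. Since $V$ and $\bar V$ are nonzero, $\{V,\bar V\}=\{V_a,V_b\}$. Say $V=V_a$. By (11), $U\subset U_a$ and $\bar U\subset U_b$. The dimensions add up to $M$, so both inclusions are equalities. ∎

**Lemma 7.** *Let $T=\tau<T^*$, and let $\mathcal G$ be a subset of full measure of the real space $\mathcal L$. There are $Y\in\mathcal G$ and real invertible $J,K$ such that $JYK'\in\mathcal G$ and*

$$
(JU_b^\perp,KV_a^\perp)\notin\{(U_b^\perp,V_a^\perp),\ (U_a^\perp,V_b^\perp)\}. \tag{13}
$$

*Proof.* By (3) and Lemma 2, there are two cases.

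*Case 1: $k_R+k_C>0$, and hence $T\ge3$.* Choose $s$ with $\tau_s=T$. Then $\mathcal S$ is square, and by Lemma 5 its determinant $f(A,B)$ is a nonzero polynomial. Since $xy=x(T-x)\ge1$, either $\nu\ge n$ or $\mu\ge m$. After transposing if necessary, assume $\nu\ge n$. We shall find nonzero $P,Q$ and $Y\in\mathcal L$ with

$$
PA_t+B_tQ+PW_tQ=0\quad(t\le T),\qquad f(A,B)\ne0. \tag{14}
$$

We first work over $\mathbb C$. The polynomial $f$ is homogeneous of positive degree in $A$, so it depends on some entry of $A$. Let $\dot A$ be the corresponding unit tuple. For generic $(A,B)$, the following all hold:

- $f(A,B)\ne0$, and $B'$ is strictly expanding.
- The polynomial $\xi\mapsto f(A+\xi\dot A,B)$ is nonconstant.
- The line $\xi\mapsto(A+\xi\dot A,B)$ misses the exceptional set of codimension at least two in Lemma 3, and all the sets with $\kappa\ge2$ in Lemma 5.

The last property is generic because the parallel lines that meet such a set fill a set of positive codimension.

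Let $\xi_0$ be a root, and let $(P,Q)\ne0$, with ranks $(i,j)$, be a kernel element at $(A+\xi_0\dot A,B)$. The tuple $A+\xi_0\dot A$ is expanding and $\kappa(i,j)\le1$. Hence (12) gives

$$
(n-j)[\nu-j-y(m-i)]=0.
$$

We have $i>0$, since otherwise $\nu-j\ge ym=\nu$ and $Q=0$ too. If $i<m$, strict expansion makes the bracket positive, so $j=n$. If $i=m$, then $(n-j)(\nu-j)=0$, and again $j=n$ because $\nu\ge n$.

Thus $Q$ has a left inverse $Q^-$, and $W_t=\xi_0\dot A_tQ^-$ solves (14). Moreover, $W_t=w_t\alpha\beta'$ for scalars $w_t$ and fixed nonzero vectors $\alpha,\beta$.

We must still arrange that $Y\in\mathcal L$ and that everything is real. Conditions (14) are invariant under changes of basis in $\mathbb C^m$, $\mathbb C^\mu$, $\mathbb C^n$ and $\mathbb C^\nu$. Choose a basis of $\mathbb C^\mu$ that contains $\alpha$ and a basis of $\ker P$. Extend the nonzero images of its vectors to a basis of $\mathbb C^m$. Do the same for $(Q',\beta)$.

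Now $P$ and $Q$ are real, and all $W_t$ are supported at a single position. Because $k_R+k_C>0$, we can permute the bases to put this position outside the other zero block. So $Y\in\mathcal L$.

Keep these $P,Q$ fixed. The $Y\in\mathcal L$ that solve the equation in (14) form a linear space defined over $\mathbb R$, on which $f(A,B)$ is not identically zero. The map

$$
(A,B,W)\mapsto(A+WQ,\ B+PW,\ -W)
$$

is a linear involution of this space. So the space has a real point at which both $f(A,B)$ and $f(A+WQ,B+PW)$ are nonzero.

Consider all real solutions $(P,Q,Y)$ near this point, and put $Y^\dagger=J_PYK_Q'$. By (10), $Y^\dagger\in\mathcal L$. The Jacobian of the equation with respect to $(P,Q)$ is $f(A+WQ,B+PW)\ne0$. So the solutions form a smooth graph over $Y$. The involution $(P,Q,Y)\mapsto(-P,-Q,Y^\dagger)$ maps solutions to solutions, and the Jacobian at the image is $f(A,B)\ne0$. So they also form a smooth graph over $Y^\dagger$.

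Hence $Y\mapsto Y^\dagger$ is a diffeomorphism between open subsets of $\mathcal L$. We can therefore take both $Y$ and $Y^\dagger$ in $\mathcal G$, with $P\ne0$ and $Q\ne0$. The matrices $J_P$ and $K_Q$ move $U_s^\perp$ and $V_s^\perp$, and they fix the corresponding spaces of the other true pair. This gives (13).

*Case 2: $T=2$, $k_R=k_C=0$, both factors square, and $M=N\ge3$.* Let $L_1,L_2$ be invertible and block diagonal, with blocks matching the two factors. Let $\Delta$ be diagonal with distinct real entries. The map

$$
(L_1,L_2,\Delta)\mapsto(L_1L_2,\ L_1\Delta L_2)\in\mathcal L
$$

is a submersion, because simple real eigenvalues and their eigenvectors depend smoothly on a matrix. Preimages of null sets are therefore null.

Let $S$ be the permutation matrix that exchanges the first and last coordinates. For almost every $(L_1,L_2,\Delta)$, both its image $Y$ and the image of $(L_1,L_2,S\Delta S)$ lie in $\mathcal G$. The latter is $JYK'$, with $J=L_1SL_1^{-1}$ and $K'=L_2^{-1}SL_2$. Since $M\ge3$, the space $SU_b^\perp$ is neither $U_b^\perp$ nor $U_a^\perp$. As $L_1$ preserves both spaces, (13) follows. ∎

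**Lemma 8.** *For $\lambda>0$, put $\rho(\lambda)=(2\sqrt\lambda)^{T/2}\det(I+\lambda\Omega)^{-1/2}$.*

*(i) $\rho(3/4)^2\ge(16/27)^{T/2}$, and $\rho(\lambda)^2\le2(16/27)^{T/2}$ for all $\lambda$.*

*(ii) Let $T>q$, and let $Z$ be a uniformly distributed $T\times q$ matrix with orthonormal columns. Then $\mathbb E\det(Z'\Omega Z)^{-T/4}\le T^{c}(16/27)^{qT/4}$, where $c$ depends only on $q$.*

*Proof.* (i) The determinants $D_T=\det(I+\lambda\Omega)$ satisfy $D_T=(1+2\lambda)D_{T-1}-\lambda^2D_{T-2}$, with $D_0=1$ and $D_1=1+\lambda$. Write $\lambda=z/(1-z)^2$ with $0<z<1$. Solving the recursion gives

$$
D_T=\frac{1+z^{2T+1}}{(1+z)(1-z)^{2T}},\qquad
\rho(\lambda)^2=[4z(1-z)^2]^{T/2}\,\frac{1+z}{1+z^{2T+1}}.
$$

The last fraction lies in $[1,2]$. The function $4z(1-z)^2$ has maximum $16/27$, attained at $z=1/3$, which corresponds to $\lambda=3/4$.

(ii) The eigenvalues of $\Omega$ lie in $[T^{-2},4]$, since $\|\nabla\|\le2$ and $\|\nabla^{-1}\|\le T$. Let $z_1,\dots,z_q$ be the columns of $Z$. Let $\Omega_i$ be the inverse of the compression of $\Omega^{-1}$ to $\{z_1,\dots,z_{i-1}\}^\perp$. By Schur complements, $\det(Z'\Omega Z)=\prod_ir_i$, where $r_i=z_i'\Omega_iz_i$. By interlacing,

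$$
T^{-2}\le r_i\le4,\qquad \det(I+\lambda\Omega_i)\ge(1+4\lambda)^{-q}D_T.
$$

For every $r\in[T^{-2},4]$,

$$
r^{-T/4}\le3T\int_{1/4}^{2T^2}\left(\frac{2\sqrt\lambda}{1+\lambda r}\right)^{T/2}\frac{d\lambda}{\lambda}.
$$

Indeed, the interval $1\le\lambda r\le1+1/T$ has $d\lambda/\lambda$-measure at least $1/(2T)$, and on it the integrand is at least $e^{-1/4}r^{-T/4}$.

Let $\mathbb E_i$ denote expectation given $z_1,\dots,z_{i-1}$. Under it, $z_i$ is uniform on the unit sphere of a space of dimension $T-i+1$. So

$$
\mathbb E_i(1+\lambda r_i)^{-T/2}\le\mathbb E_i(1+\lambda r_i)^{-(T-i+1)/2}=\det(I+\lambda\Omega_i)^{-1/2},
$$

where the equality is the Gaussian integral in polar coordinates. Together with (i), this gives

$$
\mathbb E_ir_i^{-T/4}\le3T\int_{1/4}^{2T^2}(1+4\lambda)^{q/2}\rho(\lambda)\frac{d\lambda}{\lambda}\le T^{c'}(16/27)^{T/4},
$$

with $c'$ depending only on $q$. Apply this successively for $i=q,\dots,1$. ∎

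## Appendix B. Proofs

**Proof of Theorem 1.** The data are a function of $\tilde Y=GYH'$ and of the independent errors. Through the isometries $\Phi$ and $\Psi$, identify $\theta_1$ with $(GU_b^\perp,HV_a^\perp)$, and similarly for $\theta_0$.

Let $\vartheta^*$ be a conditionally independent copy of $\vartheta$, given $\tilde Y$ and the errors. By Jensen's inequality and the triangle inequality, every estimator satisfies

$$
\Pr(\mathcal D(\hat\vartheta,\vartheta)\le\epsilon)^2\le\Pr(\mathcal D(\vartheta,\vartheta^*)\le2\epsilon).
$$

The right side does not depend on $(p_1,p_2)$. Hence $\pi_T^2\le\Pr(\vartheta=\vartheta^*)$.

*The case $T<\tau$.* Suppose $T<\tau_a$ and take $s=a$. The case $T<\tau_b$ is the same, with rows and columns exchanged.

For generic $Y$, the kernel of $\mathcal S$ contains an element with $Q\ne0$. If $m=0$ this is clear, because $n,\nu\ge1$ and there are no equations. If $m\ge1$ and there were no such element, the rank of $\mathcal S$ would be $n\nu+m\min\{\mu,Tn\}$. This exceeds $Tmn$, the dimension of its target.

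Take such a $(P,Q)$. Let $Y^\xi\in\mathcal L$ be $J_{\xi P}YK_{\xi Q}'$ with its upper left block replaced by zero. By (10), the deleted block is $O(\xi^2)$. Consider the curve

$$
\xi\mapsto(GJ_{\xi P}^{-1},\ HK_{\xi Q}^{-1},\ Y^\xi).
$$

Along it, $\tilde Y$ has zero derivative at $\xi=0$, while $\mathcal C_1$ has nonzero derivative.

The polynomial map $(G,H,Y)\mapsto\tilde Y$ has constant rank on an open set of full measure. We may assume that $Y$ is generic throughout this set. By the constant rank theorem, the set has local coordinates $(z,w)$ in which $\tilde Y$ depends only on $z$, and the $w$-directions span the kernel of the differential.

We have just shown that $w\mapsto\theta_1$ has a nowhere vanishing differential. Its level sets are therefore null. By Fubini's theorem, $\Pr(\theta_1=\psi(\tilde Y))=0$ for every measurable $\psi$. So the conditional law of $\theta_1$ given $\tilde Y$ almost surely has no atoms. The same holds for $\{\theta_1,\theta_0\}$, since an atom of the couple would give one of $\theta_1$. Hence $\pi_T=0$.

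*The case $T=\tau<T^*$.* Suppose that $\Pr(\vartheta=\vartheta^*)=1$. Then $\vartheta(G,H)=\psi(GYH')$ almost surely, for some measurable $\psi$. The density of $(G,H,Y)$ is positive almost everywhere. So there is a set $\mathcal G\subset\mathcal L$ of full measure such that, for each $Y\in\mathcal G$, this identity holds for almost all $(G,H)$.

Take $Y,J,K$ from Lemma 7. For almost all $(G,H)$,

$$
\vartheta(G,H)=\psi(GJYK'H')=\vartheta(GJ,HK).
$$

This contradicts (13), for either choice of $\vartheta$. Hence $\pi_T<1$. ∎

**Proof of Theorems 2 and 4.** Let $\Phi$ and $\Psi$ be orthonormal bases of the column spaces of $R$ and $C$. Put $\bar E_t=(p_1p_2)^{-1/2}E_t$. By Assumption 3,

$$
\eta:=\max_t\|\bar E_t\|=O_P(p^{-\gamma}),\qquad
\zeta:=\max_t\max\{\|\bar E_t\Psi\|,\|\Phi'\bar E_t\|\}=O_P(p^{-1/2}),
$$

and $\|\Phi'\bar E_t\Psi\|=O_P(p^{-1})$.

*Step 1.* By (11) and $U_a\cap U_b=0$, the matrix $(Y_1,\dots,Y_T)$ almost surely has rank $M$. Likewise $(Y_1',\dots,Y_T')$ has rank $N$. Weyl's inequality gives $\Pr(\hat M=M,\hat N=N)\to1$.

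Recall that adding $\mathcal E$ to a matrix of rank $M$ moves its leading $M$-dimensional left singular space by at most $2\|\mathcal E\|$ divided by its smallest nonzero singular value. Let $d_j$ be the larger of the errors of the two estimated spaces after $j$ rounds. Then $d_0=O_P(\eta)$.

While $d_j\le1/2$, the smallest nonzero singular value of each normalised projected signal is bounded below by a positive quantity that depends only on $Y$ and the bounds in Assumption 1. The projected noise has norm at most $\sqrt T(\zeta+\eta d_j)$. Thus

$$
d_{j+1}\le c_Y(\zeta+\eta d_j),
$$

with $c_Y$ almost surely finite. With probability tending to one, $d_0\le1/2$, $c_Y\zeta\le1/4$ and $c_Y\eta\le e^{-1}$. The final error then satisfies $d\le2c_Y\zeta+p^{-1}=O_P(p^{-1/2})$.

Put $G=p_1^{-1/2}\hat\Phi'R$ and $H=p_2^{-1/2}\hat\Psi'C$. With probability tending to one, their singular values lie in a fixed compact subset of $(0,\infty)$. Also,

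$$
\delta:=\max_t\|\hat Y_t-GY_tH'\|\le\max_t\|\Phi'\bar E_t\Psi\|+2d\zeta+d^2\eta=O_P(p^{-1}). \tag{15}
$$

*Step 2.* Transport candidates to the coordinates of $Y$ by $(U,V)\mapsto(G'U,H'V)$. A candidate of residual $r$ then has residual $O(r+\delta)$ with respect to $Y$. By (8), unit vectors in its two row spaces are at distance at least a constant times $(\log p)^{-1/2}$. The same holds for its column spaces.

The candidate that is transported to the true splitting has residual $O(\delta)$. It is admissible with probability tending to one.

We use Łojasiewicz's inequality (Bochnak, Coste and Roy, 1998, Corollary 2.6.7). It states that if $f$ and $g$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $|g|\le c|f|^{\beta}$ for some $c,\beta>0$. Apply it on each product of Grassmannians, with $f$ the residual with respect to $Y$ and $g$ the distance to the null pairs of $Y$. For a size with no null pair, the residual is bounded away from zero. The constants depend only on $Y$.

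It follows that, with probability tending to one, every transported admissible candidate lies within $c_Yp^{-\beta/2}$ of a couple of null pairs of the same sizes. Since $p^{-\beta/2}=o((\log p)^{-1/2})$, this couple is a splitting.

For the selected candidate, that splitting has the sizes (6) in Theorem 2. It has at least the true score in Theorem 4. By Lemma 6, it is the true splitting in both cases. So the selected sizes are correct with probability tending to one, and the selected candidate is consistent. This proves the claim on ranks and overlaps.

For each $s$, the corresponding selected pair is therefore spanned by the columns of $(I,P)'$ and $(I,Q')'$, with $(P,Q)=o_P(1)$. The selected residual is no larger than that of the true candidate. By (10),

$$
\|\mathcal S(P,Q)+(PW_tQ)_t\|=O_P(\delta).
$$

By Lemma 5, $\mathcal S$ is almost surely injective, so the quadratic term is negligible relative to the linear one. Hence $(P,Q)=O_P(p^{-1})$.

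The spaces in (9) are thus within $O_P(p^{-1})$ of $\hat\Phi\hat\Phi'\mathcal R_i$ and $\hat\Psi\hat\Psi'\mathcal C_i$. These are within $O_P(d)$ of $\mathcal R_i$ and $\mathcal C_i$. This proves (i), and with it the bounds on the transformation matrices in (ii).

*Step 3.* Write $\hat R_i=p_1^{1/2}\hat\Phi\hat r_i$ and $\hat C_i=p_2^{1/2}\hat\Psi\hat c_i$. The least squares fit is the regression of $\operatorname{Vec}\hat Y_t$ on $(\hat c_1\otimes\hat r_1,\ \hat c_0\otimes\hat r_0)$. By Step 2 and (15),

$$
\hat Y_t=\sum_{i=0,1}\hat r_i\,\frac{\hat R_i'R_i}{p_1}\,F_{i,t}\,\frac{C_i'\hat C_i}{p_2}\,\hat c_i'+O_P(p^{-1}).
$$

If $k_Rk_C=0$, the two summands in (4) have disjoint supports. As $G$ and $H$ are well conditioned, the smallest singular value of the design is then bounded away from zero with probability tending to one. This proves (ii). ∎

**Proof of Theorem 3.** *Upper bound.* Let $Z_i$ be the $T\times q$ matrix of the entries of $F_{i,t}$ outside the central block of (4). Put

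$$
\Lambda_i=\frac{\det(Z_i'\Omega Z_i)}{\det(Z_i'Z_i)}.
$$

Exact removal of the stationary component is a linear map whose kernel consists of the cores supported on the corner occupied by $F_{0,t}$. By the preceding proof, the matrix used for the trend pair equals $Z_1L+O_P(p^{-1})$. Here $L$ has $q$ singular values bounded away from zero, with probability tending to one. The same holds for the other pair, with $Z_0$. So the two statistics converge in probability to $\Lambda_1$ and $\Lambda_0$, and the limiting error is at most $\Pr(\Lambda_1\ge\Lambda_0)$.

The column spaces of $Z_1$ and $Z_0$ are independent, and their laws do not depend on the unknown covariances. That of $Z_0$ is uniform. That of $Z_1$ is distributed as the span of $q$ independent $N(0,\Omega^{-1})$ vectors.

By Chikuse (1990), this span has density $(\det\Omega)^{q/2}\det(Z'\Omega Z)^{-T/2}$ with respect to the uniform law, where $Z$ is an orthonormal basis. Since $\det\Omega=1$, Markov's inequality gives

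$$
\Pr(\Lambda_1\ge\Lambda_0)\le\mathbb E\Lambda_1^{T/4}\ \mathbb E\Lambda_0^{-T/4}=\big(\mathbb E\Lambda_0^{-T/4}\big)^2.
$$

Lemma 8(ii) completes the upper bound.

*Lower bound.* We use a two-point argument with the tilting of Chernoff (1952). Take $R'R=p_1I$, $C'C=p_2I$ and i.i.d. standard normal errors. Let $\operatorname{Vec}\varepsilon_t\sim N(0,I)$ and $\operatorname{Vec}F_{0,t}\sim N(0,\lambda I)$, with $\lambda=3/4$.

Compare this model with the one in which the random walks and the white noise exchange corners in (4). Both belong to $\mathcal P$, and their values of $\theta_1$ are at distance at least one. The central block has the same law in both models and is independent of the other entries.

Let $f$ and $g$ be the two densities of the remaining $2q$ series. For $\epsilon<1/2$ and every $(p_1,p_2)$, the two error probabilities add up to at least $\int\min\{f,g\}$.

The Hellinger affinity of $N(0,\Omega^{-1})$ and $N(0,\lambda I)$ is $\rho(\lambda)$. Therefore, with $\ell=\log(f/g)$,

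$$
2e_T\ge\int\min\{f,g\}=\rho(\lambda)^{2q}\ \mathbb E_*e^{-|\ell|/2},
$$

where $\mathbb E_*$ refers to the density proportional to $\sqrt{fg}$. Under this density, the $2q$ series are i.i.d. centred Gaussian with precision matrix $(\Omega+\lambda^{-1}I)/2$.

The variable $\ell$ is the sum of $z'(\lambda^{-1}I-\Omega)z/2$ over $q$ of the series, minus the same sum over the others. So $\mathbb E_*\ell=0$. If $\omega_1,\dots,\omega_T$ are the eigenvalues of $\Omega$, each summand is distributed as

$$
\sum_{j\le T}\frac{1-\lambda\omega_j}{1+\lambda\omega_j}\,\xi_j^2,
$$

with independent standard normal $\xi_j$. Its variance is at most $2T$. Hence $\mathbb E_*\ell^2\le4qT$, and Jensen's inequality gives $\mathbb E_*e^{-|\ell|/2}\ge e^{-\sqrt{qT}}$. Lemma 8(i) completes the proof. ∎
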